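# Tight Particle Bounds for Faithful Reductions from POMDPs to MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) can be handed to an MDP planner once its belief is replaced by weighted particles. Lim et al. (2023) justify this reduction when the importance weights are at most $K$. Their particle count for accuracy $\epsilon$ grows at least as $K^2/\epsilon^2$. We ask how cheap a reduction to any MDP can be.

We first construct an MDP that achieves accuracy $\epsilon$ at the root with $O(K\log(1/\epsilon))$ particles per episode, provided the range of returns may grow by a fixed factor larger than one. It never overestimates the optimal value and allows arbitrary action spaces. We then prove two lower bounds for reductions that access the initial belief by sampling and enlarge the range by at most a constant factor. Every such reduction that keeps the action set and horizon needs $\Omega(K)$ particles in the worst case. Every *faithful* one, meaning that it also preserves the value of each policy, needs $\Omega(K\log(1/\epsilon))$. The construction is faithful, so it is optimal in this class up to constants.

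## 1. Introduction

Autonomous systems must often act on incomplete information, and the POMDP is the standard model for such problems. A convenient way to solve a POMDP online is to convert it into a fully observed MDP and call an existing planner, such as sparse sampling (Kearns et al., 2002).

Lim et al. (2023) develop a general theory of one such conversion, the particle belief MDP (PB-MDP). Its states are sets of $C$ weighted particles, so each simulated step becomes $C$ times more expensive. Their main assumption bounds the importance weights of state trajectories by a constant $d_\infty^{\max}$, which we call $K$. Their choice of $C$ grows at least as $K^2/\epsilon^2$, and also grows with the horizon $D$ and the number of actions.

A sharper analysis cannot remove the polynomial dependence on $1/\epsilon$, because an MDP planner sees the particles and exploits their sampling error. The PB-MDP, however, is only one possible bridge from POMDPs to MDPs. This paper studies the cost of the best one. With returns normalized to $[0,1]$, we prove three results.

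1. **The error can be exponentially small.** We keep a particle filter, but score each finished episode with fresh particles. This *audited* PB-MDP uses $2C$ particles and has returns in $[0,1+\eta]$ for a chosen $\eta\in(0,1]$. Its optimal root $Q$-values never exceed those of the POMDP and fall short by at most $2\exp(-\eta^2C/(12K))$.

2. **Every bridge pays for $K$.** A bridge that keeps the action set and horizon, and has returns in an interval of length $B$, needs $K/(256B^2)$ particles for accuracy $1/8$. This holds with two actions once $D\ge1+2\log_2K$.

3. **Faithful bridges also pay for the logarithm.** For $K\ge12$, a faithful bridge with at most $n$ particles per episode has worst-case error at least $10^{-8}B^{-3}e^{-72n/K}$. This holds with two actions and horizon two.

The lower bounds allow unlimited computation and full knowledge of the transition, observation, and reward models.

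Section 2 gives background and earlier work. Section 3 defines bridges. Section 4 presents the audited PB-MDP and proves Theorem 1. Section 5 states the lower bounds, Theorems 2 and 3, and outlines their proofs. The appendices contain the remaining proofs in full.

## 2. Background and Related Work

### 2.1 POMDPs

A POMDP $\mathbf P=(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$ starts from $s_0\sim b_0$ and lasts $D$ steps. After action $a_t$, the state moves to $s_{t+1}\sim\mathcal T(\cdot\mid s_t,a_t)$. The agent then sees $o_{t+1}$, which has density $\mathcal Z(\cdot\mid a_t,s_{t+1})$ with respect to a fixed $\sigma$-finite measure. A generative model $G(s,a)$ returns the next state, an observation, and the reward. All spaces are standard Borel, and unmarked logarithms are natural.

A complete history is $h=(a_0,o_1,\dots,o_{D-1},a_{D-1})$. The return of a state path $\mathbf s=(s_0,\dots,s_{D-1})$ is
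$$F(\mathbf s,h)=\sum_{t=0}^{D-1}\gamma^tR(s_t,a_t).$$
A *history policy* $\pi$ chooses actions, possibly at random, from past actions and observations. Its expected return is $V^\pi_{\mathbf P}$. The supremum over $\pi$ is $V^*_{\mathbf P}$, and the supremum over policies that begin with $a$ is $Q^*_{\mathbf P}(b_0,a)$.

### 2.2 Importance Sampling and Particle Beliefs

Let $\mathcal Q_h$ be the law of the state path when the actions of $h$ are applied and its observations are ignored. Define
$$w(\mathbf s,h)=\prod_{t=1}^{D-1}\mathcal Z(o_t\mid a_{t-1},s_t),\qquad p(h)=\mathbb E_{\mathcal Q_h}[w],\qquad u(h)=\mathbb E_{\mathcal Q_h}[wF].$$
A deterministic history policy $\pi$ turns an observation sequence $\mathbf o$ into a history $h^\pi(\mathbf o)$. Factoring the joint law of states and observations gives
$$\int p(h^\pi(\mathbf o))\,d\mathbf o=1,\qquad V^\pi_{\mathbf P}=\int u(h^\pi(\mathbf o))\,d\mathbf o.\tag{1}$$

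The PB-MDP carries $C$ independently simulated paths and their likelihood weights. The same particles generate the observations and determine the rewards. Two elementary one-step examples, both with $w\equiv1$, show the limits of this design.

- If the task is to guess a fair coin, then $V^*_{\mathbf P}=1/2$. The PB-MDP planner guesses the majority of its particles and expects $1/2+\Theta(C^{-1/2})$.
- Let $s$ be uniform on $[0,1]$, and let action $a\in\mathbb N$ earn the $a$-th binary digit of $s$. Again $V^*_{\mathbf P}=1/2$. Almost surely some digit equals one for all particles, so the PB-MDP has value $1$ for every $C$.

### 2.3 Theoretical Analysis of Particle-based Planning

Lim et al. (2020) analyze sparse sampling with weighted particles, and Lim et al. (2023) derive the general PB-MDP guarantee. Lev-Yehudi et al. (2024) extend it from optimal values to the values of individual policies. Recent work treats tree search, risk aversion, and robustness (Kong & Indelman, 2026; Pariente & Indelman, 2026; Caduri Kalif & Indelman, 2026). For smooth diffusion models, Bayraktar et al. (2026) show that a likelihood-weighted planner can overestimate the value by order $C^{-1/2}$, and that this order is sharp. They obtain order $C^{-1}$ in a special case with strongly concave payoffs. These rates are polynomial in $C$.

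An alternative is to keep only the history as the MDP state and sample the posterior anew at each step. Independent Metropolis–Hastings converges at rate $(1-1/K)^n$ (Mengersen & Tweedie, 1996), so this route uses order $KD\log(D/\epsilon)$ particles per episode. Our construction removes the explicit dependence on $D$.

Lower bounds are known for importance sampling (Chatterjee & Diaconis, 2018), approximate rejection sampling (Block & Polyanskiy, 2023), and a particle filter for linear systems (Du et al., 2021). They do not cover an arbitrary reduction to an MDP, which need not sample any posterior. We know of no earlier lower bound for such reductions.

### 2.4 Sources of the Techniques

The audit combines three known ideas: simulating observations from a reference law and reweighting (Fleming & Pardoux, 1982), evaluating a decision on samples independent of those that selected it (van Hasselt, 2010), and truncating importance weights (Ionides, 2008). Here the reference law is generated by the planner's own particle filter. Bayraktar et al. (2026) also use the step of freezing the particle noise to obtain an ordinary policy.

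A POMDP resembles an interactive proof with private coins, and an MDP resembles one with public coins (Goldwasser & Sipser, 1986; Vadhan, 2000). Lemma 3 is an analogue of the sample–communication tradeoffs of Chiesa and Gur (2018). Its proof uses a simulation-based prover in the style of Aiello and Håstad (1991). Theorem 3 draws on polynomial methods from distribution estimation (Wu & Yang, 2019).

## 3. Bridges from POMDPs to MDPs

**Definition 1 (Bridge).** A *bridge* is a randomized program that simulates episodes of a finite-horizon MDP $\mathbf M$. It may use all of $\mathbf P$ except $b_0$, which it accesses through independent draws called *particles*. During an episode it draws particles, uses internal randomness, and asks the planner for actions, in any order. The total reward of the episode is its *payoff*.

For $B\ge1$, it is an *$(n,B,\epsilon)$-bridge* for a class of POMDPs if:

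- every episode uses at most $n$ particles;
- all payoffs lie in a fixed interval of length $B$;
- $|V^*_{\mathbf M}-V^*_{\mathbf P}|\le\epsilon$ for every POMDP in the class.

The optimal policy of $\mathbf M$ may depend on $b_0$. We may also let the planner see the whole *transcript* of particles, random choices, and actions so far. This does not change $V^*_{\mathbf M}$. By the Markov property, drawing each action from its conditional law given the current time and MDP state yields the same expected payoff.

**Definition 2 (Faithful Bridge).** An $(n,B,\epsilon)$-bridge is *faithful* if it asks for $D$ actions in $A$, displays an observation in $O$ between consecutive actions, and satisfies $|V^\pi_{\mathbf M}-V^\pi_{\mathbf P}|\le\epsilon$ for every history policy $\pi$.

The PB-MDP is a bridge with $n=C$. A guarantee that fails with probability $\delta$ over its root particles gives one in the sense of Definition 1 after adding $O(B\delta)$ to the error. Faithfulness is the kind of guarantee that Lev-Yehudi et al. (2024) give for it.

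## 4. The Audited Particle Belief MDP

### 4.1 Algorithm Definition

The state consists of the history so far and a particle set $\bar b=\{(s_i,w_i)\}_{i=1}^C$. The initial state $\varnothing$ is empty. The MDP is undiscounted, since $F$ already contains the discount.

> **Algorithm 1: Audited PB-MDP**
>
> **Global variables:** $G,\mathcal Z,C,D,B$.
>
> **Procedure** Step$((h,\bar b),a)$ at time $t$
> 1. If $t=0$, draw $s_1,\dots,s_C$ from $b_0$ and set all $w_i=1$.
> 2. If $t=D-1$, end the episode with reward Audit$(ha,\bar b)$.
> 3. For each $i$, independently draw $s_i',o^{(i)}\leftarrow G(s_i,a)$.
> 4. Draw an index $I$ with probability proportional to $w_I$, and set $o=o^{(I)}$.
> 5. Set $w_i'=w_i\,\mathcal Z(o\mid a,s_i')$ for each $i$.
> 6. Return the state $(hao,\{(s_i',w_i')\})$ and reward $0$.
>
> **Procedure** Audit$(h,\bar b)$
> 1. Simulate fresh independent paths $\mathbf s^1,\dots,\mathbf s^C\sim\mathcal Q_h$.
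> 2. Return $\displaystyle\min\Big\{B,\ \frac{\sum_jw(\mathbf s^j,h)F(\mathbf s^j,h)}{\sum_iw_i}\Big\}$.

The numerator of the audit uses fresh particles, while the denominator uses the particles that the planner has seen. Unlike in the PB-MDP, each observation is emitted by one of the propagated particles. As Lemma 1 shows, the denominator is then exactly $C$ times the density of the displayed observations.

An episode uses $2C$ particles and at most $2CD$ calls to $G$. The overhead is therefore at most $2C$ per step on average, although the last step alone costs $CD$ calls.

### 4.2 Theoretical Analysis

#### 4.2.1 Assumptions

- **(i)** The return $F$ lies in $[0,1]$.
- **(ii)** For every $h$, we have $w(\mathbf s,h)\le Kp(h)$ for $\mathcal Q_h$-almost every $\mathbf s$.
- **(iii)** We can sample from $b_0$ and $G$, and evaluate $\mathcal Z$.

Condition (i) holds for bounded rewards after shifting and scaling. Condition (ii) is the Rényi condition of Lim et al. (2023) at the final depth. As in their work, $K$ may grow with the horizon. No finiteness or smoothness condition is placed on $A$.

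#### 4.2.2 An Exact Formula for Policy Values

Let $\sigma$ be a policy that acts on the states of the audited PB-MDP. It can also be run in the real POMDP: propagate $C$ particles, weight them with the real observations, and act as $\sigma$ prescribes. If all weights vanish, act arbitrarily. Write $V^\sigma_{\mathbf P}$ for the resulting expected return.

Represent each particle transition as a measurable function of its state, the action, and an independent uniform seed. Let $\xi$ collect these seeds, the initial particles, and the random seed of $\sigma$. For fixed $\xi$, the particles and weights are functions of the history. Thus $\sigma$ becomes a deterministic history policy $\pi_\xi$, and
$$V^\sigma_{\mathbf P}=\mathbb E_\xi V^{\pi_\xi}_{\mathbf P}.$$
Let $W(\xi,h)$ be the average final weight of the carried particles. Let $\hat u(h)=\frac1C\sum_jw(\mathbf s^j,h)F(\mathbf s^j,h)$, and write $\mathbb E'$ for expectation over the fresh paths.

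**Lemma 1 (Audited Value Formula).** For every $\sigma$,
$$V^\sigma_{\mathbf M}=\mathbb E_\xi\int\mathbb E'\min\{BW(\xi,h),\hat u(h)\}\,d\mathbf o,\qquad h=h^{\pi_\xi}(\mathbf o).$$

*Proof.* Fix $\xi$ and let $W_t$ be the average weight at time $t$, so that $W_0=1$. Given $o_1,\dots,o_t$, the next action and the propagated particles are determined. By line 4 of Step, $o_{t+1}$ has density
$$\frac{\sum_iw_{t,i}\,\mathcal Z(o_{t+1}\mid a_t,s_{t+1,i})}{\sum_iw_{t,i}}=\frac{W_{t+1}}{W_t}.$$
In particular $W_{t+1}>0$ almost surely. The product telescopes, so $\mathbf o$ has density $W(\xi,h)$. Multiplying this density by the payoff $\min\{B,\hat u/W\}$ gives the integrand. Histories with $W=0$ contribute zero to both sides. ∎

#### 4.2.3 Convergence of the Audited PB-MDP

For $\eta\in[0,1]$, define
$$\epsilon_C(K)=\min\Big\{\sqrt{\frac K{2C}},\ 2\exp\Big(-\frac{\eta^2C}{12K}\Big)\Big\}.$$

**Lemma 2 (Truncation Bound).** Let $X\in[0,K]$ have mean one. Let $\bar X$ and $\bar X'$ be independent averages of $C$ independent copies of $X$. Then $\mathbb E(\bar X'-(1+\eta)\bar X)_+\le\epsilon_C(K)$.

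The proof is a Chernoff calculation, given in Appendix A.

**Theorem 1 (Audited PB-MDP Accuracy).** Suppose (i)–(iii) hold and $B=1+\eta$ with $\eta\in[0,1]$. Then:

- **(a)** $V^\sigma_{\mathbf M}\le V^\sigma_{\mathbf P}$ for every MDP policy $\sigma$. This part does not need (ii).
- **(b)** $V^\pi_{\mathbf M}\ge V^\pi_{\mathbf P}-\epsilon_C(K)$ for every history policy $\pi$.
- **(c)** For every $a\in A$,
$$0\le Q^*_{\mathbf P}(b_0,a)-Q^*_{\mathbf M}(\varnothing,a)\le\epsilon_C(K).$$

In particular, Algorithm 1 is a faithful $(2C,1+\eta,\epsilon_C(K))$-bridge.

*Proof.* For (a), bound the minimum in Lemma 1 by $\hat u$. Since $\mathbb E'\hat u=u$, equation (1) gives $V^\sigma_{\mathbf M}\le\mathbb E_\xi V^{\pi_\xi}_{\mathbf P}$.

For (b), it suffices by averaging to treat deterministic $\pi$. Then $h=h^\pi(\mathbf o)$ does not depend on $\xi$, so
$$V^\pi_{\mathbf P}-V^\pi_{\mathbf M}=\int\mathbb E_\xi\mathbb E'\big(\hat u(h)-BW(\xi,h)\big)_+\,d\mathbf o.$$
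For fixed $h$, all $2C$ paths are independent with law $\mathcal Q_h$. If $p(h)=0$, the integrand is zero. Otherwise $X=w/p(h)$ lies in $[0,K]$ and has mean one. We have $W=p(h)\bar X$, and $\hat u\le p(h)\bar X'$ by (i). Lemma 2 bounds the integrand by $p(h)\epsilon_C(K)$, which integrates to $\epsilon_C(K)$ by (1).

For (c), take suprema in (a) and (b) over policies that begin with $a$. If $\sigma$ begins with $a$, so does every $\pi_\xi$. ∎

With $\eta=0$ the range is unchanged. The error is then at most $\sqrt{K/(2C)}$, still with no dependence on the action space.

### 4.3 Planning Guarantees

**Corollary 1 (Planning and Execution).** Assume the conditions of Theorem 1.

1. An algorithm that estimates the root $Q$-values of $\mathbf M$ within $\epsilon_{\mathcal A}$ with probability $1-\delta$ estimates those of $\mathbf P$ within $\epsilon_{\mathcal A}+\epsilon_C(K)$ with the same probability.
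2. An $\epsilon_{\mathcal A}$-optimal policy of $\mathbf M$, run in the real environment with its own $C$ particles, is $(\epsilon_{\mathcal A}+\epsilon_C(K))$-optimal for $\mathbf P$.

*Proof.* The first claim follows from (c). For the second, (a) and (c) give
$$V^\sigma_{\mathbf P}\ge V^\sigma_{\mathbf M}\ge V^*_{\mathbf M}-\epsilon_{\mathcal A}\ge V^*_{\mathbf P}-\epsilon_C(K)-\epsilon_{\mathcal A}.\qquad∎$$

The second claim needs no exact Bayesian belief updater, which Theorem 4 of Lim et al. (2023) assumes.

## 5. Lower Bounds for Bridges

A bridge need not estimate $V^*_{\mathbf P}$ from its own particles, because the optimal planner knows $b_0$ and can convey information through its actions. Lower bounds for statistical estimation therefore do not apply directly. Both proofs below construct a planner that exploits any bridge with too few particles.

### 5.1 Linear Dependence on the Weight Bound

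**Theorem 2 (General Bridge Lower Bound).** Let $K\ge1$, $D\ge2$, and $\ell\ge1$ be integers with $m:=\ell(D-1)\ge2\log_2K$. There is a class of finite POMDPs with horizon $D$ and $2^\ell$ actions, satisfying (i)–(iii) and differing only in $b_0$, with the following property. If an $(n,B,1/8)$-bridge for the class asks for at most $D'$ actions from a finite set $A'$ with $|A'|\ge2$, then
$$n\ge\frac{Km}{64B^2\,(D'\log|A'|+2)}.$$
In particular, $n\ge K/(256B^2)$ if the bridge keeps the action set and horizon.

*Proof outline.* The agent observes one of $K$ labels and enters an $m$-bit word, which is tested against a hidden parity constraint. In a planted instance, each label has a word that always passes. In the null instance, every word passes with probability $1/2$. Distinguishing the two takes order $Km$ particles, while the planner supplies only $D'\log|A'|$ nats. Hence the planner's actions reveal little about any one fresh particle, and a planner in the null instance can imitate one in the planted instance. Appendix B gives the full proof.

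Some limit on both the actions and the range is necessary. If one action can name an entire policy, a single simulated trajectory gives an exact bridge. If $B=\infty$ and all observation densities are positive, the argument of Lemma 1 shows that Algorithm 1 is exact with $C=1$.

### 5.2 Logarithmic Dependence on Accuracy

The *sign-guessing class* $\mathcal G_K$ has horizon two and actions $\{-1,+1\}$. Apart from a clock, the state is a fixed pair $(x,y)$ with label $x\in\{0,1,2,\dots\}$ and sign $y\in\{-1,+1\}$. The first action has no effect, the observation is $x$, and the return is $\mathbf 1\{a_1=y\}$. The class contains all initial beliefs under which each label has probability zero or at least $1/K$. Conditions (i)–(iii) hold.

**Theorem 3 (Faithful Bridge Lower Bound).** For $K\ge12$, every faithful $(n,B,\epsilon)$-bridge for $\mathcal G_K$ satisfies
$$\epsilon\ge10^{-8}B^{-3}\exp(-72n/K).$$

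*Proof outline.* Consider a planner that copies the sign of a particle it has seen with the displayed label. Let that label have probability $q$. If its sign is deterministic, faithfulness forces copying to gain about $q/2$. If its sign is a fair coin, accuracy of the optimal value forces copying to gain almost nothing.

The bridge needs two particles with this label to tell these cases apart. The difference between the gains is therefore a polynomial in $q$ divisible by $q^2$, yet it must approximate $q/2$. Bounded payoffs limit its growth in the complex plane, and interpolation then limits the quality of the approximation. Appendix C gives the full proof.

### 5.3 Optimality of the Audited PB-MDP

**Corollary 2 (Optimal Particle Count).** Fix $B>1$. For integers $K\ge12$ and $0<\epsilon\le1/8$, the least $n$ for which a faithful $(n,B,\epsilon)$-bridge exists for all POMDPs satisfying (i)–(iii) is
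$$\Theta\big(K\log(1/\epsilon)\big),$$
with constants depending only on $B$.

*Proof.* For the upper bound, apply Theorem 1 with $\eta=\min\{1,B-1\}$. If $\epsilon\le10^{-16}B^{-6}$, Theorem 3 gives $n\ge K\log(1/\epsilon)/144$. Otherwise $\log(1/\epsilon)$ is bounded in terms of $B$, and Theorem 2 suffices. ∎

The overhead in generative calls is also optimal. Call a bridge *opaque* if it cannot inspect or construct states and only passes states it has received to $G$ and $\mathcal Z$. Both the PB-MDP and Algorithm 1 are opaque.

**Corollary 3 (Optimal Simulation Overhead).** Let $K\ge12$ and $D\ge2$. Suppose an opaque faithful bridge has range $B$ and accuracy $\epsilon$ on all horizon-$D$ POMDPs satisfying (i)–(iii). If it calls $G$ at most $N$ times per episode, then
$$N\ge\frac{K(D-1)}{72}\Big(\log\frac1\epsilon-3\log B-19\Big).$$

*Proof.* Lengthen the problems in $\mathcal G_K$ so that the observation is $0$ before time $D-1$ and is $x$ at time $D-1$. The return is $\mathbf 1\{a_{D-1}=y\}$.

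The bridge learns nothing about a particle's pair $(x,y)$ until it has advanced that particle $D-1$ times. We can defer drawing the pair until then, so at most $N/(D-1)$ pairs are drawn. Fix the first $D-1$ actions and retain only the last displayed observation. This gives a bridge for $\mathcal G_K$.

History policies keep their values within $\epsilon$. Every planner strategy in the new bridge was available in the original one, so the optimal value is still at most $V^*_{\mathbf P}+\epsilon$. The new bridge is therefore faithful, and Theorem 3 applies. ∎

Faithfulness cannot be dropped from Theorem 3.

**Proposition 1 (An Exact Bridge for Sign Guessing).** The class $\mathcal G_K$ has a $(2\lceil K\rceil+1,6,0)$-bridge with the same action set and horizon.

The proof is in Appendix D.

## 6. Conclusion

Under the Rényi condition, and with the range of returns allowed to grow by a fixed factor larger than one, faithful reductions from POMDPs to MDPs need $\Theta(K\log(1/\epsilon))$ particles in the worst case. A particle filter followed by one independent audit attains this bound. The polynomial dependence on accuracy and the dependence on the action space in the PB-MDP guarantee can thus be removed. The factor $K$ remains for every bridge with bounded range and the same actions and horizon.

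These results concern the cost of the reduction and do not reduce the planner's own dependence on the horizon. The accuracy guarantee is for the root, and a planner that mostly expands leaves pays for an audit at each one. We have not tested the construction numerically.

Three questions remain open: whether unfaithful bridges with the same actions and horizon need the logarithm on some other class, whether it is needed when only the expected particle count is bounded, and what the optimal count is when the range may not grow at all.

## Appendix A. Proof of Lemma 2 - Truncation Bound

Write $B=1+\eta$. Since $\operatorname{Var}X\le\mathbb EX^2\le K$, symmetry and Cauchy–Schwarz give
$$\mathbb E(\bar X'-B\bar X)_+\le\tfrac12\mathbb E|\bar X'-\bar X|\le\sqrt{K/(2C)}.$$

For the exponential bound, first suppose $\eta C<3K$. Then $2e^{-\eta^2C/(12K)}\ge2e^{-1/4}>1$, while the expectation is at most $\mathbb E\bar X'=1$.

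Now suppose $\eta C\ge3K$. For every real $s$, convexity on $[0,K]$ gives
$$\mathbb Ee^{sX/K}\le1+\frac{e^s-1}K\le\exp\Big(\frac{e^s-1}K\Big).$$
Apply $z_+\le e^{\lambda z}/(e\lambda)$ with $\lambda=sC/K$ and $s=\eta/6$. By independence,
$$\mathbb E(\bar X'-B\bar X)_+\le\frac{6K}{e\eta C}\exp\Big(\frac CK\big(e^s+e^{-Bs}-2\big)\Big).$$
The prefactor is less than one. Since $s\le1$ and $B\le2$,
$$e^s+e^{-Bs}-2\le(s+s^2)+(-Bs+2s^2)=-\eta^2/12.\qquad∎$$

## Appendix B. Proof of Theorem 2 - General Bridge Lower Bound

Fix every part of the POMDP except $b_0$. Write $V^*_{\mathbf M}(\mu)$ for the optimal value of the bridge when $b_0=\mu$.

**Lemma 3 (Imitation Bound).** Let $\mu_\circ$ have full support on a finite set. Let $(\mu_\theta)$ be a finite family of distributions on that set, with $\theta$ random, and put
$$\Delta_N=\mathrm{KL}\big(\mathbb E_\theta\mu_\theta^{\otimes N}\,\big\|\,\mu_\circ^{\otimes N}\big).$$
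Consider a bridge with at most $n$ particles, range $B$, and at most $D'$ actions from a finite set $A'$ with $|A'|\ge2$. Put $c=D'\log|A'|$. For every integer $N\ge1$,
$$\mathbb E_\theta V^*_{\mathbf M}(\mu_\theta)-V^*_{\mathbf M}(\mu_\circ)\le B\sqrt{\frac{n(c+1+\Delta_{N+n-1})}{2N}}.$$

*Proof.* Add unused draws at the end so that every episode has exactly $n$ particles $s_1,\dots,s_n$. Let $P$ be the law of the transcript when $\theta$ is drawn, $b_0=\mu_\theta$, and the planner acts optimally for $\mu_\theta$.

Define an imitating planner that draws each action from its conditional law under $P$ given the transcript so far. It does not use $\theta$. Let $P'$ be the law of its transcript when $b_0=\mu_\circ$. Its expected payoff is at most $V^*_{\mathbf M}(\mu_\circ)$. By Pinsker's inequality, the left side of the lemma is at most $B\sqrt{\mathrm{KL}(P\|P')/2}$.

Let $\tau_r$ be the transcript just before draw $r$, and let $\bar\mu_r=\mathbb E[\mu_\theta\mid\tau_r]$. Actions and internal random choices have the same conditional laws under $P$ and $P'$. The chain rule therefore gives
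$$\mathrm{KL}(P\|P')=\sum_{r=1}^n\mathbb E\,\mathrm{KL}(\bar\mu_r\|\mu_\circ).\tag{2}$$

To bound one term, introduce $N$ further draws $g=(g_1,\dots,g_N)$ from $\mu_\theta$, independent of each other and of everything else given $\theta$. Each has conditional law $\bar\mu_r$ given $\tau_r$. Let $U$ be the bridge's entire random tape, and let $\alpha_r$ be the string of actions taken before draw $r$. Then $\tau_r$ is a function of $(U,s_{<r},\alpha_r)$, and
$$\begin{aligned}
N\,\mathbb E\,\mathrm{KL}(\bar\mu_r\|\mu_\circ)
&\le\mathbb E\,\mathrm{KL}(P_{g\mid\tau_r}\|\mu_\circ^{\otimes N})\\
&\le\mathbb E\,\mathrm{KL}(P_{g\mid U,s_{<r},\alpha_r}\|\mu_\circ^{\otimes N})\\
&=I(g;\alpha_r\mid U,s_{<r})+\mathbb E\,\mathrm{KL}(P_{g\mid s_{<r}}\|\mu_\circ^{\otimes N}).
\end{aligned}$$
The first line is superadditivity of divergence from a product measure. The second is convexity. The third uses the independence of $U$ from $(s_{<r},g)$.

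The string $\alpha_r$ has at most $2|A'|^{D'}$ values, so the mutual information is at most $c+1$. The last term equals $\Delta_{N+r-1}-\Delta_{r-1}\le\Delta_{N+n-1}$. Substituting in (2) proves the lemma. ∎

*Proof of Theorem 2.* Let $A=\mathbb F_2^\ell$. Apart from a clock, the initial state is
$$(x,v,y)\in\{1,\dots,K\}\times\mathbb F_2^m\times\mathbb F_2.$$
Every observation equals $x$, and $a_0$ has no effect. The return is
$$\mathbf 1\{\langle v,(a_1,\dots,a_{D-1})\rangle=y\}.$$
To implement it, keep the running parity in the state and pay $\gamma^{-(D-1)}$ at the last step if the parity matches.

Let $\mu_\circ$ be uniform. For $\theta=(\theta_1,\dots,\theta_K)\in(\mathbb F_2^m)^K$, let $\mu_\theta$ draw $(x,v)$ uniformly and set $y=\langle v,\theta_x\rangle$. The label is uniform in every case, so (ii) holds. Under $\mu_\circ$ every policy has value $1/2$. Under $\mu_\theta$, entering $\theta_x$ has value $1$.

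Take $\theta$ uniform, and let $\theta'$ be an independent copy. The number $J$ of labels with $\theta_x=\theta'_x$ is binomial with parameters $K$ and $2^{-m}$. Two distinct words have the same parity against half of all $v$, so
$$\mathbb E_{\mu_\circ}\Big[\frac{d\mu_\theta}{d\mu_\circ}\frac{d\mu_{\theta'}}{d\mu_\circ}\Big]=1+\frac JK.$$
By Jensen's inequality, KL divergence is at most the logarithm of the second moment of the likelihood ratio. Hence
$$\Delta_j\le\log\mathbb E(1+J/K)^j\le\log\mathbb Ee^{jJ/K}\le K2^{-m}e^{j/K}.$$
For $j\le Km/4$, this is at most $K2^{-m/2}\le1$, because $e^{1/4}<\sqrt2$.

If $n>Km/8$, the claimed bound already holds. Otherwise take $N=\lceil Km/8\rceil$, so that $N+n-1\le Km/4$. Accuracy $1/8$ and Lemma 3 give
$$\frac14\le B\sqrt{\frac{4n(c+2)}{Km}},$$
which rearranges to the claim. If $A'=A$ and $D'=D$, then $c\le2m\log2$ and $c+2\le4m$. ∎

## Appendix C. Proof of Theorem 3 - Faithful Bridge Lower Bound

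**Lemma 4 (Extrapolation).** Let $d\ge1$ and $z_i=1+i/d$ for $0\le i<d$. There are real numbers $\lambda_i$ with $\Lambda:=\sum_i|\lambda_i|\le8^{d-1}$ such that every polynomial $g$ satisfies
$$\Big|g(0)-\sum_i\lambda_ig(z_i)\Big|\le2^{-d}\max_{z\in\mathbb C,\,|z|=6}|g(z)|.$$

*Proof.* Let $\lambda_i$ be the value at zero of the $i$-th Lagrange basis polynomial. Then
$$|\lambda_i|=\prod_{j\ne i}\frac{d+j}{|j-i|}\le\binom{2d-1}d\binom{d-1}i,$$
so $\Lambda\le4^{d-1}2^{d-1}$. With $\omega(z)=\prod_i(z-z_i)$, the residue theorem gives
$$g(0)-\sum_i\lambda_ig(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=6}\frac{\omega(0)}{\omega(z)}\,g(z)\,\frac{dz}z.$$
On this circle, $|\omega(0)/\omega(z)|\le(2/4)^d$. ∎

*Proof of Theorem 3.* Set
$$k=\lfloor K/12\rfloor\ge K/24,\qquad\bar q=6/K,\qquad\Phi=9Be^{24n/K},\qquad d=\lceil\log_2(4\Phi)\rceil.$$
Take $z_i,\lambda_i,\Lambda$ from Lemma 4. Then $2^{-d}\Phi\le1/4$ and $\Lambda\le(4\Phi)^3$.

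**Step 1: The instances.** An instance has $k$ slots. Slot $i$ has a positive label $x_i$, a mass $q_i\in[1/K,\bar q]$, and a type $\theta_i\in\{-1,0,1\}$. The labels are distinct. A particle has label $x_i$ with probability $q_i$. Its sign is then $\theta_i$ if $\theta_i\ne0$, and a fair coin otherwise. The remaining mass, which is at least $1/2$, is placed on $(0,+1)$. Every such instance belongs to $\mathcal G_K$.

**Step 2: The gain from copying.** Fix $a_0=+1$. Generate the bridge's random tape and $n$ particles in advance, and let it read the particles in order. It displays an observation $o$ and asks for $a_1$. Let $\Pi_+$ and $\Pi_-$ be the payoffs of the two continuations, using the same tape and particles. Put
$$H=(\Pi_+-\Pi_-)/2,\qquad\text{so that }|H|\le B/2.$$
Any rule for choosing $a_1$ has value $\mathbb E[(\Pi_++\Pi_-)/2]+\mathbb E[a_1H]$.

Let $Y$ be the sign of the first particle with label $o$ read before $a_1$ is requested, or zero if there is none. Define
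$$\Gamma_i=\mathbf 1\{o=x_i\}\,YH.$$
Let $\beta$ be the probability that $o\in\{x_1,\dots,x_k\}$ and $Y=0$. We claim that every instance satisfies
$$\sum_{i=1}^k\Big|\mathbb E\Gamma_i-\frac{q_i|\theta_i|}2\Big|\le3\epsilon+\frac{B\beta}2.\tag{3}$$

For a function $\phi$ from labels to $[-1,1]$, compare the history policies with mean actions $\phi(o)$ and $-\phi(o)$. Faithfulness gives
$$\big|\mathbb E[\phi(o)H]-\tfrac12\mathbb E_{b_0}[\phi(x)y]\big|\le\epsilon.$$
Choose $\phi$ to vanish outside the slots of nonzero type, and choose its signs to maximize the left side. This yields
$$\sum_{\theta_i\ne0}\Big|\theta_i\,\mathbb E[\mathbf 1\{o=x_i\}H]-\frac{q_i}2\Big|\le\epsilon.$$
When $o=x_i$ and $\theta_i\ne0$, we have $Y=\theta_i$ unless $Y=0$. These slots therefore contribute at most $\epsilon+B\beta/2$ to (3).

Next take an optimal POMDP policy that flips a fair coin on slots of type zero. Its value in $\mathbf M$ is at least $V^*_{\mathbf P}-\epsilon\ge V^*_{\mathbf M}-2\epsilon$. On each such slot, change its mean action to $Y\operatorname{sign}(\mathbb E\Gamma_i)$. The planner can do this because it knows the instance and sees the transcript. The value rises by $\sum_{\theta_i=0}|\mathbb E\Gamma_i|$, so this sum is at most $2\epsilon$. This proves (3).

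**Step 3: A random instance.** Choose the distinct labels uniformly from $\{1,\dots,L\}$, where $L>k$. Choose all types and masses independently. The types $-1,0,1$ have probabilities $\frac14,\frac12,\frac14$. The masses have law
$$\nu=\frac12\delta_{\bar q}+\sum_{i=0}^{d-1}\frac{|\lambda_i|}{2\Lambda}\delta_{z_i/K}.$$
Given the transcript and the slots of the particles read so far, the label of any unseen slot is uniform on at least $L-k$ values. The average of $\beta$ is therefore at most $k/(L-k)$. Put
$$\epsilon_L=3\epsilon+\frac{Bk}{2(L-k)}.$$

Averaging over all other randomness, define
$$f_\theta(q)=\mathbb E[\Gamma_1\mid q_1=q,\ \theta_1=\theta],\qquad f=\tfrac12(f_1+f_{-1})-f_0.$$
By (3), symmetry of the slots, and Jensen's inequality,
$$\mathbb E\Big|f_{\theta_1}(q_1)-\frac{q_1|\theta_1|}2\Big|\le\frac{\epsilon_L}k.$$
In absolute value, the coefficients in $f$ are twice the type probabilities. The triangle inequality thus gives
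$$\int|f(q)-q/2|\,\nu(dq)\le2\epsilon_L/k.\tag{4}$$

**Step 4: A double zero.** Condition on all labels and on the masses and types of slots $2,\dots,k$. Let $r=1-\sum_{i\ge2}q_i$. Consider a sequence of $n$ particles, of which $j$ have label $x_1$ and $j_0$ have label $0$. Its probability is
$$q^j(r-q)^{j_0}$$
times a nonnegative factor that does not depend on $q$. Given the labels, $\Gamma_1$ is a function of this sequence and the tape. Summing over sequences and averaging expresses each $f_\theta$ as a polynomial in $q$.

Sequences with $j=0$ contribute nothing, since $\Gamma_1=0$ on them. When $j=1$, the single sign in slot 1 is a fair coin both under type $0$ and under the equal mixture of types $\pm1$. These terms cancel in $f$. Hence $q^2$ divides $f(q)$.

**Step 5: A growth bound.** We have $r-\bar q\ge1/2$. For complex $q$ with $|q|\le\bar q$, it follows that
$$|q^j(r-q)^{j_0}|\le\bar q^{\,j}(r+\bar q)^{j_0}\le(1+4\bar q)^n\,\bar q^{\,j}(r-\bar q)^{j_0}.$$
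Apply this term by term, using $|\Gamma_1|\le\frac B2\mathbf 1\{o=x_1\}$ and $(1+4\bar q)^n\le e^{24n/K}$. Combining the three types gives
$$|f(q)|\le Be^{24n/K}\,\mathbb P(o=x_1\mid q_1=\bar q)\le\frac{2Be^{24n/K}}k.\tag{5}$$
The last step uses $\nu(\{\bar q\})=1/2$ and $\mathbb P(o=x_1)\le1/k$, which holds by symmetry.

**Step 6: Extrapolation to zero.** Define
$$g(z)=\frac{f(z/K)}{z/K}-\frac12.$$
By Step 4, $g$ is a polynomial with $g(0)=-1/2$. By (5) and $k\ge K/24$, on $|z|=6$ we have $|g(z)|\le8Be^{24n/K}+\frac12\le\Phi$. Lemma 4, the bound $z_i\ge1$, and (4) now give
$$\frac14\le\sum_i|\lambda_i|\,|g(z_i)|\le2\Lambda K\int|f(q)-q/2|\,\nu(dq)\le96\Lambda\epsilon_L.$$
This holds for every $L>k$. Letting $L\to\infty$,
$$\epsilon\ge\frac1{1152\Lambda}\ge\frac{e^{-72n/K}}{1152\,(36B)^3}\ge10^{-8}B^{-3}e^{-72n/K}.\qquad∎$$

## Appendix D. Proof of Proposition 1 - An Exact Bridge for Sign Guessing

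Ignore the first action. Draw one particle and keep its label $x$. Draw $U$ uniformly from $[0,1]$ and define the affine function
$$\psi_U(z)=\begin{cases}6-5z,&U<1/2,\\(z-U)/U^3,&U\ge1/2.\end{cases}$$
For $\kappa\in[1/2,1]$, direct integration gives
$$\mathbb E|\psi_U(\kappa)|=3-\frac{5\kappa}2+\int_{1/2}^1\frac{|\kappa-v|}{v^3}\,dv=\frac1\kappa.$$

Ask for an action $a$, then draw two independent batches of $\lceil K\rceil$ particles. Let $Y'$ be the sign of the first particle with label $x$ in the first batch, or zero if there is none. Let $I$ indicate that the second batch contains label $x$. Pay
$$\tfrac12+\tfrac12\,aY'\psi_U(I).$$
Since $|\psi_U(I)|\le6$, the payoff lies in an interval of length $6$.

A batch contains $x$ with probability $\kappa_x\ge1-1/e>1/2$. Put $m_x=\mathbb E_{b_0}[y\mid x]$. Because $\psi_U$ is affine and the batches are independent, the conditional expected payoff is $\frac12+\frac12am_x\kappa_x\psi_U(\kappa_x)$. Maximizing over $a$ and averaging over $U$ and $x$ gives
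$$V^*_{\mathbf M}=\tfrac12+\tfrac12\mathbb E|m_x|=V^*_{\mathbf P}.\qquad∎$$
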